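# Pricing Clients' Gaussian Noise in Federated Learning without Verification or Type Reports

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), a client who adds privacy noise lowers every other client's accuracy. Hong and Duan proposed prices that correct this without verifying the noise, but their prices are computed from known or reported privacy sensitivities. This paper asks when a single price schedule is socially optimal for all sensitivities. We consider $N\ge3$ clients who add independent isotropic Gaussian noise to a common unknown $d$-dimensional parameter, with fixed aggregation weights and known stakes in accuracy. For Hong and Duan's convergence bound, the schedule exists if and only if the weights split into two equal halves when $d=1$, and if and only if no weight exceeds $1/2$ when $d\ge2$. An explicit nonnegative price then makes the optimum the unique equilibrium. For general even convex error penalties the same conditions apply, except that polynomial losses of degree at most $2^{N-1}$ in the error variance ($d=1$) and entire losses ($d\ge2$) can always be priced. In particular, for the convergence bound, equal-weight averaging of a scalar can be priced exactly only when $N$ is even. For large odd $N$, the best relative error in the marginal price lies between $(20N^3)^{-2^{N-1}}$ and $3\cdot2^{-2^N/20}$.

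## I. Introduction

Federated learning trains a shared model from clients' local updates. Since updates leak information, clients perturb them with Gaussian noise [2]. Each client keeps the whole privacy benefit of his noise and bears only part of the accuracy loss, so equilibrium noise is excessive [1], [3], [4].

The server can neither observe the noise nor compare an update with the ground truth. It can, however, compare updates with each other. Cai, Daskalakis and Papadimitriou [5] used squared deviations from peers to induce optimal effort from workers with known effort functions. Dorner et al. [6] used such penalties to deter sabotage among competitors. Closest to this paper, Hong and Duan [1] charged each client for his squared distance from the average update. Their coefficients are tuned to a target noise profile. The server must therefore know the privacy sensitivities or elicit them, which they do for two types with a known prior.

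A privacy sensitivity is itself something a client may wish to hide, and economics offers a way to avoid asking for it. If each agent pays for the damage he causes to the others, he acts efficiently whatever his private cost [7]–[9]. This requires the actions or the damage to be observed, and in FL neither is. A quadratic penalty is no substitute: its expectation is affine in the noise variances, while the training loss generally is not.

We ask whether the server can charge for a damage that it never sees. Within the Gaussian model of Section II, we give a necessary and sufficient condition that covers all measurable integrable prices, all fixed weights and all even convex error penalties. Outside an explicit class of exceptional losses, the condition is that segments whose lengths are the weights can be joined into a closed polygon in $\mathbb R^d$. The server can then form a statistic with the same law as one coordinate of its own unknown error.

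The converse is the main work. For scalars, we show that every expected price solves one differential equation of order $2^N$. For vectors, we continue the expected price analytically to negative variances. We also quantify how closely the damage can be priced in the two basic impossible cases.

Several ingredients are classical. Imitating an error by the difference of two half-samples is due to McCarthy [10]. The polygon inequality governs a related matrix decomposition in factor analysis [11]. Complex-analytic methods for unbiased estimation with nuisance parameters go back to Linnik [12]. To our knowledge, the characterization and the approximation bounds are new.

Section II gives the model. Sections III and IV treat exact and approximate pricing, and Section V concludes. Proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. Preliminaries

**Federated Learning.** We study one round with $N\ge3$ clients. The server outputs $\sum_j\rho_jy_j$, where $y_j\in\mathbb R^d$ is client $j$'s upload. The weights $\rho_j>0$ are fixed and sum to one. They may be equal or proportional to dataset sizes. The inverse-variance weights of [1] are computed from types, which our server does not have.

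**Assumption 1.** Client $j$ chooses only a noise level $\sigma_j>0$ and uploads $y_j=\theta+\sigma_jz_j$. The $z_j\sim\mathcal N(0,I_d)$ are independent. The common parameter $\theta\in\mathbb R^d$ is unknown to the server.

The expected penalties in [1] are also computed with a common parameter. Write $v_j=\sigma_j^2$ and $p_j=\rho_j^2$. Each coordinate of the aggregation error has variance
$$\Delta^2=\langle p,v\rangle=\sum_j\rho_j^2\sigma_j^2 .$$

**Assumption 2.** The accuracy loss is $L=\varphi(\Delta^2)$, where $\varphi(t)=\mathbb E\,\ell(\sqrt t\,Z)$ is finite for all $t>0$, $Z\sim\mathcal N(0,1)$, and $\ell:\mathbb R\to[0,\infty)$ is even, convex and nonconstant.

The convergence bound of [1], with constants $\kappa,L_F>0$, is the case
$$\varphi_0(t)=\kappa\Big(\sqrt t+\frac{t}{2L_F}\Big),\qquad \ell(x)=\kappa\Big(\sqrt{\pi/2}\,|x|+\frac{x^2}{2L_F}\Big).$$

**Differential Privacy.** As in [1], the privacy loss is proportional to $1/\sigma_i$. Client $i$'s cost is
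$$J_i=b_iL+a_i/\sigma_i .$$
His stake in accuracy $b_i>0$ is public, and his privacy sensitivity $a_i>0$ is private. In [1], both coefficients are functions of one type $\alpha_i$. We separate them so that knowing one does not reveal the other. Dividing the cost of [1] by $1-\alpha_i$ gives our form with $b_i=1$, at the expense of changing the welfare weights and the unit of money.

Let $B=\sum_jb_j$ and $B_{-i}=B-b_i$. The social cost
$$SC_a(\sigma)=BL+\sum_ja_j/\sigma_j$$
has a unique minimizer $\sigma^{**}(a)$ (Appendix A). All optimality statements are relative to the given weights.

### B. Mechanism Design at the Server

**Definition 1 (Type-Free Mechanism).** A *price* is a measurable function $P_i(y_1,\dots,y_N)$ that is integrable under every $(\theta,\sigma)$. It may depend on $\rho$, $b$ and $\varphi$, but not on $a$ or on any further message. Its expectation is denoted $U_i(\theta,v)$. A *mechanism* is a list of $N$ prices.

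Prices may be negative, and they need not be invariant under a common shift of the uploads. The interaction has two stages.

- In Stage I, the server announces the weights and the prices.
- In Stage II, each client chooses $\sigma_i$ to minimize $J_i+U_i$. The server aggregates the uploads and collects the prices.

Equilibrium means pure Nash equilibrium of Stage II at the given $(a,\theta)$. Its efficiency is $\gamma=SC_a(\sigma)/SC_a(\sigma^{**}(a))$. A mechanism is *efficient on* a set $\mathcal A\subseteq(0,\infty)^N$ if $\sigma^{**}(a)$ is an equilibrium for every $a\in\mathcal A$ and every $\theta$.

**Definition 2 (Exact Price).** The price $P_i$ is *exact* if
$$\partial_{v_i}U_i(\theta,v)=B_{-i}\,\partial_{v_i}L\qquad\text{for all }\theta\text{ and all }v\in(0,\infty)^N.$$

## III. Game Analysis and Mechanism Design with Exact Prices

### A. Clients' Strategies under Equilibrium and Social Optimum

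We first record a version of the Groves principle [7].

**Lemma 1.** If all prices are exact, then $\sigma^{**}(a)$ is the unique equilibrium for every $a$ and $\theta$. Conversely, if a mechanism is efficient on some nonempty open set of sensitivities, then all its prices are exact.

Thus an arbitrarily small open set of possible sensitivities forces exact prices. Under such prices, a client's best response depends on the others' behavior only through their total variance $\sum_{j\ne i}p_jv_j$.

### B. Pricing Mechanism for Achieving Social Optimum

**Definition 3 (Polygon Price).** The weights *close in* $\mathbb R^d$ if there are unit vectors $u_1,\dots,u_N\in\mathbb R^d$ with $\sum_j\rho_ju_j=0$. In that case the polygon price is
$$P_i=B_{-i}\,\ell(T),\qquad T=\sum_j\rho_j\,u_j^{\top}y_j .$$

**Proposition 1.** The weights close in $\mathbb R^1$ if and only if some subset of them sums to $1/2$. For $d\ge2$, they close in $\mathbb R^d$ if and only if $\max_j\rho_j\le1/2$, and then three distinct directions suffice. Under Assumptions 1 and 2, the polygon price is nonnegative and exact, so $\gamma=1$ for all sensitivities.

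The directions cancel the unknown $\theta$ without changing any client's contribution to the variance. For example, with three equal weights and $d=2$,
$$T=\tfrac13\Big(y_{1,1}-\tfrac12(y_{2,1}+y_{3,1})+\tfrac{\sqrt3}{2}(y_{2,2}-y_{3,2})\Big)\sim\mathcal N(0,\Delta^2).$$
In large models, the server can average the price over $\lfloor d/2\rfloor$ disjoint coordinate pairs. These copies are independent, so the variance of the bill falls by that factor.

### C. Limits of Pricing without Verification

We next ask whether any other price succeeds when the polygon does not close. Put $M=2^{N-1}$ and define a polynomial $Q$ by
$$Q(s,c_1^2,\dots,c_N^2)=\prod_{\epsilon\in\{\pm1\}^N}\Big(s-\sum_j\epsilon_jc_j\Big). \tag{1}$$
This is well defined because the product is even in each $c_j$.

**Lemma 2.** For $d=1$, the expectation $U(\theta,v)$ of every price satisfies
$$Q(\partial_\theta,2\partial_{v_1},\dots,2\partial_{v_N})\,U=0 .$$

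This equation is the obstruction for scalars. For vectors, the obstruction is that an expected price stays analytic when one variance becomes slightly negative. If that client holds a majority of the weight, $\Delta^2$ crosses zero inside this region, so $\varphi$ cannot be singular there. Our main result shows that these are the only obstructions.

**Proposition 2.** Let $N\ge3$, let Assumptions 1 and 2 hold, and fix any client $i$.

1. For $d=1$, an exact price for $i$ exists if and only if some subset of the weights sums to $1/2$, or $\varphi$ is a polynomial of degree at most $2^{N-1}$.
2. For $d\ge2$, an exact price for $i$ exists if and only if $\max_j\rho_j\le1/2$, or $\varphi$ extends to an entire function.

When the condition holds, some mechanism has $\sigma^{**}(a)$ as its unique equilibrium for all $a$ and $\theta$. When it fails, no mechanism is efficient on any nonempty open set of sensitivities.

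For instance, with three equal weights and $d=1$, the penalty $\ell(x)=x^8$ can be priced and $\ell(x)=x^{10}$ cannot. The convergence bound $\varphi_0$ is not entire, so it falls under neither exception.

**Corollary 1.** For $\varphi=\varphi_0$, a mechanism efficient for all sensitivities exists if and only if the weights close in $\mathbb R^d$. With equal weights, it always exists for $d\ge2$, and it exists for $d=1$ if and only if $N$ is even.

For $d=1$ and rational weights, deciding existence is thus the NP-complete PARTITION problem [13].

## IV. Game Analysis and Mechanism Design with Approximate Prices

In this section $\varphi=\varphi_0$. We measure the error of a price by the incentive it gives.

**Definition 4 (Mispricing).** The mispricing of $P_i$ is
$$\mu(P_i)=\sup_{\theta,v}\left|\frac{\partial_{v_i}U_i(\theta,v)}{B_{-i}\,\partial_{v_i}L}-1\right| .$$

If every price has mispricing at most $\mu<1$, then every equilibrium has $\gamma\le(1+\mu)/(1-\mu)$ (Appendix A). We do not claim a converse, so the lower bound below concerns marginal prices and not the price of anarchy.

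### A. Scalar Parameter with an Odd Number of Clients

**Proposition 3.** Let $d=1$, $\varphi=\varphi_0$ and $\rho_j=1/N$, with $N\ge3$ odd. Let $\mu_N$ be the infimum of $\mu(P_i)$ over all prices. Then
$$\mu_N\ge(20N^3)^{-2^{N-1}},$$
and for all sufficiently large odd $N$,
$$\mu_N\le3\cdot2^{-2^N/20}.$$
Hence $\log_2\ln(1/\mu_N)=N+O(\log\log N)$ along odd $N$.

The parity obstruction therefore survives approximation, but it is doubly exponentially small. The price that gives the upper bound is a signed combination of exponentially many penalties, and we do not propose it for implementation.

### B. Vector Parameter with a Majority Client

**Proposition 4.** Let $d\ge2$, $N\ge3$, $\varphi=\varphi_0$ and $\rho_1>1/2$. Every client has prices with arbitrarily small mispricing. However, if $\mu(P_i^{(n)})\to0$, then $\sup_n\mathbb E\,(P_i^{(n)})^2=\infty$ at some $(\theta,\sigma)$.

A majority client can thus be accommodated approximately, but the second moments of the payments cannot stay bounded as the error vanishes.

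## V. Conclusion

For independent isotropic Gaussian noise around a common parameter, with fixed weights and known stakes in accuracy, we determined when a server can reach the social optimum without verification or type reports. Apart from explicit exceptional losses, this is possible exactly when the weights form a closed polygon in the parameter space. We did not impose budget balance or participation constraints. Heterogeneous local parameters, data-dependent weights and the factor $\log N$ between the exponents in Proposition 3 remain open.

## Appendix

### A. Regularity, Lemma 1 and the Bound on $\gamma$

For a price $P$, let $V(x,\Sigma)$ be its expectation under $y\sim\mathcal N(x,\Sigma\otimes I_d)$, where $x\in\mathbb R^{Nd}$ and $\Sigma$ is an $N\times N$ positive definite matrix.

**Fact.** $V$ is finite and extends holomorphically to complex $x$ and complex symmetric $\Sigma$ with $\operatorname{Re}\Sigma\succ0$.

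*Proof.* Integrability at $\theta=0$ with equal noise levels gives $\int|P|e^{-c\|y\|^2}dy<\infty$ for every $c>0$. If $\operatorname{Re}\Sigma\succ0$, then $\Sigma$ is invertible and
$$\operatorname{Re}\Sigma^{-1}=\Sigma^{-1}(\operatorname{Re}\Sigma)(\Sigma^{-1})^*\succ0 .$$
On this convex domain $\det\Sigma$ has a holomorphic square root. The Gaussian density is therefore holomorphic in $(x,\Sigma)$, and it is bounded locally uniformly by $Ce^{-c\|y\|^2}$. Hence its integral against $P$ is holomorphic, and we may differentiate under the integral. ∎

In particular $U_i$ is real analytic, and by the same argument so is $\varphi$ on $(0,\infty)$.

The function $s\mapsto\varphi(s^2)=\mathbb E\,\ell(sZ)$ is even, convex and unbounded. If its derivative vanished at some $s_0>0$, it would be constant on $(0,s_0]$, and then everywhere by analyticity. So $\varphi'>0$.

Next, $L=\mathbb E\,\ell(\sum_j\rho_j\sigma_jZ_j)$ with independent standard normal $Z_j$, which is convex in $\sigma$. Thus $SC_a$ is strictly convex. It tends to infinity when any $\sigma_j$ tends to $0$ or $\infty$. Its unique minimizer is characterized by
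$$a_i=B\sigma_i^2\,\partial_{\sigma_i}L\qquad(i=1,\dots,N). \tag{2}$$

*Proof of Lemma 1.* With exact prices, $J_i+U_i-SC_a$ does not depend on $\sigma_i$. A profile is then an equilibrium exactly when each coordinate minimizes $SC_a$ given the others. For a smooth convex function, this means $\sigma=\sigma^{**}(a)$.

Conversely, the right side of (2) is a continuous map from $\sigma$ to $a$ that inverts $\sigma^{**}$. So a nonempty open set of sensitivities gives a nonempty open set of optimal profiles. At these profiles, client $i$'s first-order condition and (2) give
$$b_i\partial_{\sigma_i}L+\partial_{\sigma_i}U_i=a_i/\sigma_i^2=B\,\partial_{\sigma_i}L .$$
For each $\theta$, analyticity extends the equality of the outer terms to all $\sigma$. This is exactness. ∎

*The bound on $\gamma$.* At an equilibrium with mispricing at most $\mu<1$, we have $a_i/\sigma_i^2=(1+\eta_i)B\,\partial_{\sigma_i}L$ with $|\eta_i|\le\mu$. By (2), $\sigma$ minimizes $SC_{a'}$ for $a_i'=a_i/(1+\eta_i)$. The bound follows from the pointwise inequalities $(1-\mu)SC_{a'}\le SC_a\le(1+\mu)SC_{a'}$.

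### B. Proof of Proposition 1

For $d=1$ the unit vectors are $\pm1$, which gives the first claim.

For $d\ge2$, closing implies $\rho_j\le1-\rho_j$ for every $j$ by the triangle inequality. Conversely, suppose all weights are at most $1/2$. Let $k$ be the first index with $\rho_1+\dots+\rho_k>1/2$. Each of the groups $\{j<k\}$, $\{k\}$ and $\{j>k\}$ has total weight at most $1/2$. The three totals are therefore the sides of a possibly degenerate plane triangle. Give each client the direction of his group's side.

Finally, $T=\sum_j\rho_j\sigma_ju_j^\top z_j\sim\mathcal N(0,\Delta^2)$. So $U_i=B_{-i}L$, and Lemma 1 applies. ∎

### C. Proof of Lemma 2

The function $V(x,\operatorname{diag}v)$ satisfies the heat equations $2\partial_{v_j}V=\partial_{x_j}^2V$. With $D=\sum_j\partial_{x_j}$, equation (1) gives
$$Q(D,2\partial_v)V=\prod_\epsilon\Big(D-\sum_j\epsilon_j\partial_{x_j}\Big)V=0,$$
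because the factor with $\epsilon=(1,\dots,1)$ is zero. Now restrict to $x=\theta\mathbf 1$, where $D$ acts as $\partial_\theta$. ∎

### D. Proof of Proposition 2

The last two assertions follow from parts 1 and 2 and Lemma 1. Proposition 1 covers weights that close, so assume that they do not.

Let $Q_0(q)=Q(0,q)$. It is homogeneous of degree $M$. By (1), the coefficient of each $q_j^M$ is $1$, and
$$Q_0(p)=\prod_\epsilon\sum_j\epsilon_j\rho_j .$$

**Necessity for $d=1$.** No subset has weight $1/2$, so $Q_0(p)\ne0$. For an exact price, $\partial_{v_i}U_i=B_{-i}p_i\varphi'(\langle p,v\rangle)$, which does not depend on $\theta$. Differentiating the equation of Lemma 2 in $v_i$ gives
$$2^MB_{-i}\,p_i\,Q_0(p)\,\varphi^{(M+1)}(\langle p,v\rangle)=0 .$$
So $\varphi$ is a polynomial of degree at most $M$.

**Sufficiency for $d=1$.** Give $\theta$ degree $1$ and each $v_j$ degree $2$. Let $\mathcal H_k$ be the space of polynomials in $(\theta,v)$ that are homogeneous of degree $k$ in this sense. For $\xi\in\mathbb R^N$, the expectation $\mathbb E(\xi^\top y)^k/k!$ is the degree-$k$ part of
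$$\exp\Big(\theta\sum_j\xi_j+\tfrac12\sum_jv_j\xi_j^2\Big).$$
Let $\mathcal E_k\subseteq\mathcal H_k$ be the span of these expectations. Each element of $\mathcal E_k$ is the expectation of a polynomial price.

Every linear functional on $\mathcal H_k$ has the form $R(\partial_\theta,2\partial_v)$, with $R$ homogeneous of degree $k$ in the same sense. Its value on $\mathbb E(\xi^\top y)^k/k!$ is $R(\sum_j\xi_j,\xi_1^2,\dots,\xi_N^2)$.

Suppose the functional annihilates $\mathcal E_k$. Taking $\xi_j=\epsilon_jc_j$ shows that $R(s,c_1^2,\dots,c_N^2)$ vanishes on each of the $2M$ distinct hyperplanes $s=\sum_j\epsilon_jc_j$. It is therefore divisible by (1). So $R=0$ if $k<2M$, and $R$ is a scalar multiple of $Q$ if $k=2M$.

It follows that $\langle p,v\rangle^r\in\mathcal E_{2r}$ for $r<M$. Now fix any $j\neq i$. The operator $Q(\partial_\theta,2\partial_v)$ sends $\langle p,v\rangle^M$ to $2^MM!\,Q_0(p)$ and $v_j^M$ to $2^MM!$. Hence
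$$\langle p,v\rangle^M-Q_0(p)v_j^M\in\mathcal E_{2M}.$$
If $\deg\varphi\le M$, some polynomial price thus has expectation $B_{-i}L$ plus a multiple of $v_j^M$. The extra term does not involve $v_i$, so this price is exact.

**Necessity for $d\ge2$.** Say $\rho_1>1/2$, and let $P_i$ be exact. For $\tau>0$ put
$$V_\tau(v)=V(0,\operatorname{diag}v+\tau\mathbf 1\mathbf 1^\top).$$
By the Fact, $V_\tau$ is holomorphic on the convex set
$$\Omega_\tau=\{v\in\mathbb C^N:\operatorname{diag}(\operatorname{Re}v)+\tau\mathbf 1\mathbf 1^\top\succ0\}.$$
For positive $v$, $V_\tau(v)$ is the average of $U_i(\theta,v)$ over $\theta\sim\mathcal N(0,\tau I_d)$. Exactness says that $U_i-B_{-i}L$ does not depend on $v_i$, and the average inherits this property. So $W=\partial_{v_i}V_\tau/(B_{-i}p_i)$ equals $\varphi'(\langle p,v\rangle)$ for positive $v$.

By the identity theorem, $p_k\partial_{v_j}W=p_j\partial_{v_k}W$ throughout $\Omega_\tau$ for all $j,k$. Thus $W$ is constant on each convex slice $\{v\in\Omega_\tau:\langle p,v\rangle=t\}$. Consequently $\varphi'$ extends holomorphically to the image of $\Omega_\tau$ under $v\mapsto\langle p,v\rangle$. This image is convex, is invariant under imaginary translations, and contains $(0,\infty)$.

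Since $\rho_1>1/2$, we can choose $\lambda$ with
$$\frac{1-\rho_1}{\rho_1^2}<\lambda<\frac1{1-\rho_1}.$$
Let $w_1=-\lambda$ and $w_j=1/\rho_j$ for $j\ge2$. Then $\langle p,w\rangle=1-\rho_1-\lambda\rho_1^2<0$.

If $\xi\ne0$ and $\sum_j\xi_j=0$, the Cauchy–Schwarz inequality gives $\xi_1^2\le(1-\rho_1)\sum_{j\ge2}\xi_j^2/\rho_j$. Hence $\sum_jw_j\xi_j^2>0$. By compactness of the unit sphere, $w\in\Omega_\tau$ for some large $\tau$.

Then $rw\in\Omega_{r\tau}$ for every $r>0$. So $\varphi'$ extends to each half-plane $\operatorname{Re}t>r\langle p,w\rangle$. These half-planes exhaust $\mathbb C$, and $\varphi$ is entire.

**Sufficiency for $d\ge2$.** Let $\varphi(t)=\sum_kf_kt^k$ be entire. We close the polygon with complex directions. Divide the clients into three nonempty groups with total weights $A_1,A_2,A_3$. Let $\zeta_1=1$, let $\zeta_2\ne0$ solve
$$(A_1+A_2\zeta_2)(A_1+A_2/\zeta_2)=A_3^2,$$
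and let $\zeta_3=-(A_1+A_2\zeta_2)/A_3\neq0$. Then $\sum_gA_g\zeta_g=\sum_gA_g/\zeta_g=0$. Give each client $j$ in group $g$ the vector
$$u_j=\Big(\frac{\zeta_g+\zeta_g^{-1}}2,\ \frac{\zeta_g-\zeta_g^{-1}}{2\sqrt{-1}},\ 0,\dots,0\Big).$$
These vectors satisfy $u_j^\top u_j=1$ and $\sum_j\rho_ju_j=0$.

The complex statistic $T=\sum_j\rho_ju_j^\top y_j$ has $\mathbb Ee^{sT}=e^{s^2\Delta^2/2}$, so $\mathbb ET^{2k}=(2k-1)!!\,\Delta^{2k}$. Its real and imaginary parts are centered Gaussians. If $C$ bounds their variances, then $\mathbb E|T|^{2k}\le(2k-1)!!\,(2C)^k$. Since $\varphi$ is entire, the series in
$$P_i=B_{-i}\operatorname{Re}\sum_k\frac{f_kT^{2k}}{(2k-1)!!}$$
converges absolutely in $L^1$ for every $(\theta,\sigma)$. Its expectation is $B_{-i}L$. ∎

### E. Proof of Proposition 3

**Lower bound.** Let a price have finite mispricing $\mu$. Up to a positive constant factor, $B_{-i}\partial_{v_i}L$ equals $g(v)+\kappa_0$, where
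$$g(v)=\Big(\sum_jv_j\Big)^{-1/2},\qquad\kappa_0=\frac1{NL_F}.$$
Let $W$ be $\partial_{v_i}U_i$ divided by the same factor. Then $|W-g-\kappa_0|\le\mu(g+\kappa_0)$, and $W$ solves the equation of Lemma 2.

Fix $r>0$. Let $\psi_1$ be the convolution of a smooth probability density supported in $[r,2r]$ with $M$ uniform densities on $[0,r/M]$. It is supported in $[r,3r]$. Differentiating one uniform factor at a time gives $\|\psi_1^{(k)}\|_1\le(2M/r)^k$ for $k\le M$.

Put $\psi(v)=\prod_j\psi_1(v_j)$. By (1), the absolute values of the coefficients of $Q_0$ sum to at most $N^{2M}$. Hence
$$\|Q_0(\partial_v)\psi\|_1\le N^{2M}(2M/r)^M. \tag{3}$$

Integrate the equation for $W$ against $R^{-1}\chi(\theta/R)\psi(v)$, where $\chi$ is a smooth compactly supported probability density, and integrate by parts. The function $W$ is bounded on $\mathbb R\times\operatorname{supp}\psi$, so every term containing $\partial_\theta$ is $O(1/R)$. In the remaining term, replace $W$ by $g+\kappa_0$ and let $R\to\infty$. This gives
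$$\Big|\int\psi\,Q_0(\partial_v)g\,dv\Big|\le\mu\big((Nr)^{-1/2}+\kappa_0\big)\|Q_0(\partial_v)\psi\|_1. \tag{4}$$

Since $M$ is even,
$$Q_0(\partial_v)g=Q_0(\mathbf 1)\,\frac{(2M)!}{4^MM!}\Big(\sum_jv_j\Big)^{-M-1/2}.$$
As $N$ is odd, $Q_0(\mathbf 1)$ is a product of odd integers, so $|Q_0(\mathbf 1)|\ge1$. The bounds $\binom{2M}{M}\ge4^M/(2\sqrt M)$ and $M!\ge\sqrt{2\pi M}(M/e)^M$ give $(2M)!/(4^MM!)\ge(M/e)^M$. The left side of (4) is thus at least $(M/e)^M(3Nr)^{-M-1/2}$.

Insert (3) and let $r\to0$. Using $M\ge4$, we obtain
$$\mu\ge3^{-1/2}(6eN^3)^{-M}\ge(20N^3)^{-M}.$$

**Upper bound.** We find many perturbed weight vectors that close and interpolate between them. Let $J=\{1,\dots,(N+1)/2\}$. For a sign vector $\epsilon$, put $A=\sum_{j\in J}\epsilon_j$ and $A'=-\sum_{j\notin J}\epsilon_j$. Let
$$\mathcal S=\{\epsilon:\ A>0,\ A'>0,\ 1/2<(A'/A)^2<2\},\qquad K=|\mathcal S|.$$
By the central limit theorem,
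$$K/2^N\to\frac{\arctan\sqrt2-\arctan(1/\sqrt2)}{2\pi}>0.054 .$$
So $K\ge\max(2,2^N/20)$ for large $N$.

Define $\Gamma_\epsilon(t,h)=\sum_j\epsilon_j\sqrt{1+th_j}$. Let $h^0$ equal $1$ on $J$ and $-1$ elsewhere. For $\epsilon\in\mathcal S$, the function
$$\Gamma_\epsilon(t,h^0)=A\sqrt{1+t}-A'\sqrt{1-t}$$
has positive derivative and vanishes at $t=(A'^2-A^2)/(A'^2+A^2)$. This root lies in $(-1/3,1/3)$. It is nonzero because $A-A'$ is odd.

By the implicit function theorem, there are analytic roots $t_\epsilon(h)$ on a common ball around $h^0$, with $0<|t_\epsilon|<1/3$ and $\partial_t\Gamma_\epsilon>0$. They satisfy
$$\frac{\partial t_\epsilon}{\partial h_j}=-\frac{\epsilon_jt_\epsilon}{2\sqrt{1+t_\epsilon h_j}\;\partial_t\Gamma_\epsilon}.$$
If two of these functions coincided on the ball, the signs of their partial derivatives would force their sign vectors to agree. A nonzero analytic function vanishes only on a null set. We can therefore fix $h\in[-1,1]^N$ in the ball for which the $K$ roots are distinct.

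The statistic $T_\epsilon=N^{-1}\sum_j\epsilon_j\sqrt{1+t_\epsilon h_j}\,y_j$ is Gaussian with mean zero and variance $\Delta^2(1+t_\epsilon x)$, where $x=\langle h,v\rangle/\sum_jv_j\in[-1,1]$. Let $\lambda_\epsilon$ be the Lagrange coefficients for interpolating at $0$ from the nodes $t_\epsilon$. Charge
$$P_i=B_{-i}\sum_{\epsilon\in\mathcal S}\lambda_\epsilon\,\ell(T_\epsilon).$$
Then
$$\partial_{v_i}U_i=\frac{B_{-i}}{N^2}\sum_\epsilon\lambda_\epsilon(1+t_\epsilon h_i)\,\varphi_0'\big(\Delta^2(1+t_\epsilon x)\big),$$
while exactness asks for $B_{-i}N^{-2}\varphi_0'(\Delta^2)$.

The constant part of $\varphi_0'$ contributes an affine function of $t$, which is interpolated exactly. The other part has relative error $|\sum_\epsilon\lambda_\epsilon G(t_\epsilon)-G(0)|$, where $G(t)=(1+th_i)(1+tx)^{-1/2}$. For $|t|\le1/3$, Leibniz's rule gives
$$\frac{|G^{(K)}(t)|}{K!}\le\tfrac43\big(\tfrac32\big)^{K+1/2}+\big(\tfrac32\big)^{K-1/2}=2\big(\tfrac32\big)^{K+1/2}.$$
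The Lagrange remainder formula bounds the error by $3^{-K}\cdot2(3/2)^{K+1/2}<3\cdot2^{-K}$, uniformly in $\theta$ and $v$. Both parts of $\varphi_0'$ are positive, so $\mu(P_i)\le3\cdot2^{-K}$. ∎

### F. Proof of Proposition 4

**Approximation.** Since $N\ge3$, we have $\max_{j\ge2}\rho_j<1-\rho_1$. Hence the lengths $(\rho_1/\sqrt z,\rho_2,\dots,\rho_N)$ close in $\mathbb R^2$ whenever $\rho_1/\sqrt z$ is slightly below $1-\rho_1$. This holds for $z$ in an open interval $I\subset(1,\infty)$.

For $z\in I$, the construction of Definition 3 with these lengths gives
$$T_z\sim\mathcal N\big(0,\Delta^2(x/z+1-x)\big),\qquad x=p_1v_1/\Delta^2\in[0,1].$$
The marginal price of $B_{-i}\ell(T_z)$, divided by the exact one, is
$$F(z)=z^{-\delta}\,\frac{\varphi_0'(\Delta^2(x/z+1-x))}{\varphi_0'(\Delta^2)},$$
where $\delta=1$ if $i=1$ and $\delta=0$ otherwise.

The function $F$ is holomorphic on $\operatorname{Re}z>0$, and $F(1)=1$. It is bounded on compact sets uniformly in $v$, because $\operatorname{Re}(x/z+1-x)\ge\min(1,\operatorname{Re}z^{-1})$.

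Fix $z_0\in I$ and a radius $R\in(z_0-1,z_0)$. Choose $\eta\in(0,R)$ so small that
$$q=\frac{z_0-1+\eta}{R-\eta}<1.$$
Take $K$ distinct nodes $z_k\in I$ within $\eta$ of $z_0$, with Lagrange coefficients $\lambda_k$ for the point $1$. With $\omega(z)=\prod_k(z-z_k)$, Hermite's remainder formula gives
$$\Big|1-\sum_k\lambda_kF(z_k)\Big|=\frac1{2\pi}\left|\oint_{|z-z_0|=R}\frac{\omega(1)F(z)}{\omega(z)(z-1)}\,dz\right|\le Cq^K,$$
where $C$ does not depend on $K$ or $v$. So the price $B_{-i}\sum_k\lambda_k\ell(T_{z_k})$ has mispricing at most $Cq^K$.

**Unbounded second moments.** Suppose that $\mu(P_i^{(n)})\to0$ and that the second moments are bounded in $n$ at every $(\theta,\sigma)$. Let $\nu_k=\mathcal N(0,kI_{Nd})$. By a diagonal argument, a subsequence converges weakly in every $L^2(\nu_k)$, $k=1,2,\dots$. The limits agree on every ball, so they define one function $P$.

The law of $y$ under any $(\theta,\sigma)$ has bounded density with respect to $\nu_k$ for large $k$. Thus $P$ is a price, and the expected prices converge pointwise to its expectation $U$.

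If $v$ and $v'$ differ only in coordinate $i$, integrating the mispricing bound and passing to the limit gives
$$U(\theta,v)-U(\theta,v')=B_{-i}\big(\varphi_0(\langle p,v\rangle)-\varphi_0(\langle p,v'\rangle)\big).$$
So $P$ is exact, contradicting Proposition 2. ∎
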